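\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{enumerate}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}

\def \bR {\mathbb{R}}
\def \bZ {\mathbb{Z}}
\def \cB {\mathcal{B}}
\def \cC {\mathcal{C}}
\def \cD {\mathcal{D}}
\def \cG {\mathcal{G}}
\def \cH {\mathcal{H}}
\def \cL {\mathcal{L}}
\def \cM {\mathcal{M}}
\def \cP {\mathcal{P}}
\def \cW {\mathcal{W}}
\def \one {\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the latent dimension needed by Lipschitz and smooth generative models}
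\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many latent variables a generator needs when it is required to be regular. We prove that every density bounded above and below on a $d$-dimensional cube or closed connected manifold is \emph{exactly} the push-forward of the uniform distribution on a $(d+1)$-dimensional cube by a Lipschitz map. No continuity of the density is assumed. The extra variable is necessary: for $d\ge2$, a generic continuous density has no Lipschitz generator with $d$ latent variables. Further latent variables give further smoothness. On a closed manifold, $m>d$ variables yield a generator of every H\"older order below $m/d$, and no order above $m/d$ is possible in general. The construction extends to unbounded and singular targets whose mass on balls of radius $r$ is $O(r^s)$ for some $s>d-1$, and this threshold is sharp. As a consequence, ReLU networks with $d+1$ inputs approximate densities bounded above and below in Wasserstein distances, and on the cube in Kullback--Leibler and Jensen--Shannon divergence, with a Lipschitz constant that does not depend on the accuracy.
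\end{abstract}

\section{Introduction}

A deep generative model represents a distribution as the image of a simple source under a neural network \citep{goodfellow,kingma}. One of the first choices in designing such a model is the dimension $m$ of the source. Yang, Li and Wang \citep{ylw} compared it with the intrinsic dimension $d$ of the target. They showed that $m=1$ is enough for approximation in Wasserstein distances and maximum mean discrepancy, whereas $f$-divergences require $m\ge d$. They also pointed out that their networks have weights that diverge as the error tends to zero, and that their results suggest a transport theory between unequal dimensions.

Diverging generators are a problem for statistical theory as well as for training. Many guarantees for generative models assume that the target is the image of a uniform distribution under a Lipschitz or smooth map, or measure its distance to such images \citep{schreuder,vardanyan,kunkel}. For $m=d$, this assumption can be verified by the regularity theory of transport maps, provided that the target has a H\"older continuous density. This leaves some basic questions. Does a rough density have a Lipschitz generator at all? Is anything gained by taking $m$ larger than $d$? How smooth can the generator be for a given $m$?

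\subsection{Our contributions}

We answer these questions for densities bounded above and below on a cube or a closed connected manifold. For $d\ge2$, the smallest latent dimension that gives a Lipschitz generator for all of them is
$$
m=d+1 .
$$
The representation is exact, and the Lipschitz constant depends only on the support and the bounds on the density. With $m=d$ it fails, even for continuous densities that are arbitrarily close to a constant.

We also determine how smoothness is exchanged for latent dimension. On a closed manifold and for $m>d$, the critical H\"older order of the generator is $m/d$. Thus a nowhere continuous density can have a generator with any prescribed finite number of derivatives. Similar results hold for unbounded densities and for targets with a singular part, under a sharp condition on the concentration of mass.

For ReLU networks, this adds a second threshold to the one in \citep{ylw}. Approximation in $f$-divergences needs $d$ inputs. Approximation with a bounded Lipschitz constant needs $d+1$ inputs when $d\ge2$, even in Wasserstein distances. With $d+1$ inputs, one obtains the approximation order of \citep{ylw}, counted in nonzero parameters, while the weights and the Lipschitz constant stay bounded.

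\subsection{Related work}

The constructions in \citep{bailey,perekrestenko,ylw,riegler} generate a distribution from a source of lower dimension. Some of them have bounded weights, but for the targets considered here their Lipschitz constants have to diverge. The paper \citep{salmona} derived lower bounds on the Lipschitz constant from the isoperimetric inequality of the source. We use the same principle in Theorem \ref{singular}(ii). For $m<d$, surjections between cubes with the optimal H\"older exponent $m/d$ were recently constructed in \citep{badger,shchepin}. Our setting is the opposite one, $m>d$, where surjections are trivial and the difficulty is to prescribe the measure.

For $m=d$, transport maps gain one derivative over positive H\"older densities on regular domains \citep{dacorogna}. If the densities are only bounded above and below, optimal maps onto convex domains are H\"older continuous in the interior \citep{caffarelli}. Burago and Kleiner \citep{bk} and McMullen \citep{mcmullen} showed that such a density need not be the Jacobian of a bi-Lipschitz map. Dymond, Kalu\v{z}a and Kopeck\'a \citep{dkk} extended this obstruction to non-injective Lipschitz maps that push a given density forward to Lebesgue measure. Our lower bound for $m=d$ concerns the reverse direction and adapts their method: it combines a decomposition into bi-Lipschitz sheets, as in \citep{bonk,dkk}, with the checkerboard argument of \citep{bk}. Our main point is that this obstruction disappears when one variable is added. An infinite-dimensional source was used in \citep{mikulincer} to obtain Lipschitz maps onto targets with log-concavity properties. We do not know of an earlier positive result for merely bounded densities.

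The nested cubes in our proof come from the counterexamples to Sard's theorem of Whitney \citep{whitney} and Kaufman \citep{kaufman}; see also \citep{hajlasz}. These constructions map a Cantor set onto the target and pay no attention to the image measure of its complement. In Kaufman's map, the complement goes into a union of curves, so its image measure is singular. The new steps here are to spread the complement with a uniformly small density, and then to cancel this density exactly.

\subsection{Notation and definition}

We write $I^m=[-1,1]^m$ and let $\nu_m$ be the uniform distribution on $I^m$. Lebesgue measure in any dimension is denoted by $\cL$, and the push-forward of a measure $\nu$ by $\phi_\#\nu$. For $\alpha=k+a$, with an integer $k\ge0$ and $0<a\le1$, the space $\cH^\alpha$ consists of the maps with bounded derivatives up to order $k$ whose $k$-th derivatives are $a$-H\"older. In particular, $\cH^1$ consists of the Lipschitz maps. The $p$-th Wasserstein distance is $\cW_p$. For a convex $f$ with $f(1)=0$, we set $D_f(\mu\|\gamma)=\int f(p/q)\,q$, with the usual conventions, where $p$ and $q$ are the densities of $\mu$ and $\gamma$ with respect to a common dominating measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

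Throughout, $\cM$ is either the cube $[0,1]^d$ or a \emph{closed manifold}, by which we mean a compact connected smooth $d$-dimensional submanifold of a Euclidean space, without boundary. Its normalized volume is $\vol$.

\begin{definition}[Generator]
A generator of $\mu$ with latent dimension $m$ is a map $\phi$ on $I^m$ such that $\phi_\#\nu_m=\mu$.
\end{definition}

\begin{definition}[Target classes]
For $\Lambda\ge1$, let $\cD(\Lambda)$ be the set of probability measures on $\cM$ with $\Lambda^{-1}\vol\le\mu\le\Lambda\vol$. For $0<s\le d$, let $\cP_s(\Lambda)$ be the set of probability measures on $\cM$ with
$$
\mu\ge\Lambda^{-1}\vol \quad\text{and}\quad \mu(B(x,r))\le\Lambda r^s \quad\text{for all } x \text{ and } r>0 .
$$
\end{definition}

Note that $\cD(\Lambda)\subseteq\cP_d(\Lambda')$, where $\Lambda'$ depends only on $\cM$ and $\Lambda$.

\section{Capacity of regular generators}

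\subsection{Exact generation of rough densities}

Our main result is the following.

\begin{theorem}\label{main}
Let $\mu\in\cD(\Lambda)$.
\begin{enumerate}[(i)]
\item There is a $K$-Lipschitz map $\phi:I^{d+1}\to\cM$ with $\phi_\#\nu_{d+1}=\mu$, where $K$ depends only on $\cM$ and $\Lambda$.
\item If $\cM$ is a closed manifold and $m>d$, there is a map $\phi:I^m\to\cM$ with $\phi_\#\nu_m=\mu$ and
$$
\|\phi\|_{\cH^\alpha}\le C(\cM,\Lambda,m,\alpha)\qquad\text{for every } \alpha<m/d .
$$
\end{enumerate}
\end{theorem}

The same statements hold for a standard Gaussian source, since the Gaussian distribution function has bounded derivatives of all orders.

The proof splits the source into a Cantor set of nearly full measure and the gaps around it. A region of diameter $r$ in the target has mass about $r^d$, so it should receive a source cube of side about $r^{d/m}$. When $m>d$, this side is much larger than $r$. The cubes can therefore be sent to their destinations independently of each other, by a map of any smoothness below $m/d$. In this way the Cantor set produces any distribution that we choose from $\cD(\Lambda)$. The gaps are thin neighbourhoods of faces of dimension $m-1\ge d$. This allows us to give their image a small density. Finally, a fixed point argument chooses the distribution produced by the Cantor set so that the two parts add up to $\mu$.

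The next theorem shows that both $d+1$ and $m/d$ are optimal. Fix $0<\tau<1$, and let $X_\tau$ be the complete metric space of continuous probability densities $\rho$ on $\cM$ with $|\rho-1|\le\tau$, equipped with the uniform distance.

\begin{theorem}\label{sharp}
For all $\rho$ in a residual subset of $X_\tau$, the distribution $\mu=\rho\vol$ has the following properties.
\begin{enumerate}[(i)]
\item For every $m\ge1$ and $\alpha>m/d$, it has no generator in $\cH^\alpha$ with latent dimension $m$.
\item If $d\ge2$, it has no Lipschitz generator with latent dimension $m\le d$.
\end{enumerate}
\end{theorem}

Theorem \ref{main} also gives a perturbation principle that needs no manifold structure. It says that the Lipschitz push-forward model is stable under bounded reweighting of the data, at the cost of one latent variable. By Theorem \ref{sharp}, this cost cannot be avoided when $k\ge2$.

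\begin{corollary}\label{perturbation}
Let $\mu_0=G_\#\nu_k$, where $G$ is a Lipschitz map into any metric space. Every probability measure with $\Lambda^{-1}\mu_0\le\mu\le\Lambda\mu_0$ has a generator with latent dimension $k+1$ and Lipschitz constant at most $C(k,\Lambda)\Lip(G)$.
\end{corollary}

Indeed, it suffices to apply Theorem \ref{main}(i) to the density $(d\mu/d\mu_0)\circ G$ on $I^k$ and to compose with $G$.

\subsection{Unbounded and singular targets}

The upper bound on the density can be relaxed if more latent variables are available.

\begin{theorem}\label{singular}
Let $0<s\le d$.
\begin{enumerate}[(i)]
\item Suppose that $m(s-d+1)>d$, or equivalently that
\begin{equation}\label{alpha}
\alpha_*:=\Big(d-s+\frac dm\Big)^{-1}>1 .
\end{equation}
Then every $\mu\in\cP_s(\Lambda)$ has a Lipschitz generator with latent dimension $m$. If $\cM$ is a closed manifold, this generator belongs to $\cH^\alpha$ for every $\alpha<\alpha_*$. The norms are bounded uniformly over $\cP_s(\Lambda)$.
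\item If $s<d$, there are $\Lambda$ and $\mu\in\cP_s(\Lambda)$ such that every Lipschitz generator of $\mu$ has $m(s-d+1)\ge s$.
\end{enumerate}
\end{theorem}

Hence some finite latent dimension suffices for all the classes $\cP_s(\Lambda)$ if and only if $s>d-1$. For example, a density that is bounded below and belongs to $L^q$ has a Lipschitz generator whenever $1/q+1/m<1/d$. Theorem \ref{main} is the case $s=d$ of part (i).

\subsection{Approximation by ReLU networks}

We now return to neural networks with activation $\sigma(x)=\max\{x,0\}$. Lipschitz constants are taken on the source cube.

\begin{theorem}\label{relu}
There is a constant $K=K(\cM,\Lambda)$ such that the following hold for every $\mu\in\cD(\Lambda)$.
\begin{enumerate}[(i)]
\item For every $N\ge1$ there is a $K$-Lipschitz ReLU network $\phi_N$ with $d+1$ inputs, depth at most $K$, and at most $N$ nonzero parameters, all in $[-K,K]$, such that
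$$
\cW_p(\mu,(\phi_N)_\#\nu_{d+1})\le C(\cM,\Lambda,t)\,N^{-1/t}\qquad\text{for all } t>d \text{ and } 1\le p\le\infty .
$$
\item If $\cM=[0,1]^d$, there are $K$-Lipschitz ReLU networks $\phi_n$ with $d+1$ inputs such that $D_f(\mu\|(\phi_n)_\#\nu_{d+1})\to0$ for every $f$ with $f(0)<\infty$.
\end{enumerate}
In contrast, let $d\ge2$, let $m\le d$, and let $\mu$ be as in Theorem \ref{sharp}. If $(\phi_n)_\#\nu_m$ converges weakly to $\mu$, then $\Lip(\phi_n)\to\infty$.
\end{theorem}

Part (ii) covers the Kullback--Leibler, $\chi^2$, Jensen--Shannon and Hellinger divergences and the total variation distance. It cannot hold for a general curved support, as the example of the circle in \citep{ylw} shows. The last assertion applies to every metric that controls weak convergence, so it cannot be avoided by choosing among the usual losses.

\section{Proofs of main theorems}

\subsection{The building block}

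Let $m>d$, write $I=I^m$, and put $\one=(1,\dots,1)\in\bR^m$. Fix a linear map $\Pi:\bR^m\to\bR^d$ with $\Pi\Pi^T=\mathrm{Id}$ and $\Pi\one=0$. Since $\one$ is transversal to the coordinate hyperplanes,
\begin{equation}\label{onto}
\Pi \text{ maps each hyperplane } \{z_k=0\} \text{ onto } \bR^d .
\end{equation}
Fix an integer $b\ge5\sqrt m$ and set $\kappa=b^{-m/d}<1/b$. Divide $I$ into $b^m$ equal cubes with centres $c_\omega$, $0\le\omega<b^m$. For $0<\eta\le1/4$, the \emph{cores} are the cubes $c_\omega+\frac{1-\eta}{b}I$, and the \emph{gap} is the rest of $I$.

\begin{lemma}\label{block}
There are $\delta>0$ and $0<\eta_0\le1/4$ with the following property. For every $0<\eta\le\eta_0$ and every family $y=(y_\omega)$ in $\bR^d$ with $|y_\omega|\le\delta$, there is a smooth submersion $T=T_{\eta,y}:\bR^m\to\bR^d$, depending continuously on $y$ in the uniform norm, such that
\begin{enumerate}[(a)]
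\item $T=\Pi$ outside $I$, $|T|\le\sqrt m$ on $I$, and $|D^k(T-\Pi)|\le C_k\eta^{-k}$ for all $k\ge0$;
\item $T(c_\omega+\frac{1-\eta}{b}u)=y_\omega+\kappa\Pi u$ for all $u\in I$ and all $\omega$;
\item $T_\#(\cL|_{\rm gap})\le C\eta\,\cL$.
\end{enumerate}
The constants depend only on $m$, $d$ and $k$.
\end{lemma}

\begin{proof}
We take $T=\Pi\circ G_y\circ R$, where $R$ and $G_y$ are diffeomorphisms of $\bR^m$ equal to the identity outside $I$. The map $R$ shrinks the cores and inflates the gap. The map $G_y$, which does not depend on $\eta$, moves the shrunken cores into position.

\emph{The map $G_y$.} Let $a=1/(4b\sqrt m)$ and $V=\{u\in\bR^m:|u|\le2\sqrt m\}$. The balls $c_\omega+aV$ are disjoint and lie in the interior of $I$. Choose distinct numbers $t_\omega\in(-1/4,1/4)$ and define
$$
A_\omega(u)=t_\omega\one+\kappa\,\Pi^T\Pi u+\epsilon\,(\mathrm{Id}-\Pi^T\Pi)u .
$$
These affine maps preserve orientation. On $V$ we have $\langle\one,A_\omega(u)\rangle=mt_\omega+O(\epsilon)$ and $\kappa|u|<1/2$. So for a small fixed $\epsilon>0$, the ellipsoids $A_\omega(V)$ are also disjoint and lie in the interior of $I$.

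The disc theorem \citep[Chapter 8, Section 3]{hirsch} states that two orientation-preserving embeddings of a finite disjoint union of closed $m$-balls into a connected oriented manifold of dimension $m\ge2$ differ by a compactly supported diffeomorphism. Hence there is a diffeomorphism $G$, supported in the interior of $I$, with $G(c_\omega+au)=A_\omega(u)$ for $u\in V$. Take smooth functions $\zeta_\omega$ equal to one on $A_\omega(V)$, with disjoint compact supports in the interior of $I$, and set
$$
G_y=\Big(\mathrm{id}+\sum_\omega\zeta_\omega\,\Pi^Ty_\omega\Big)\circ G .
$$
If $\delta$ is small, the maps $G_y$ are diffeomorphisms whose derivatives of each order are bounded, and whose Jacobians are bounded below, uniformly in $y$. There is $\delta_1>0$ such that $G_y(w)=w$ when $|w|_\infty\ge1-\delta_1$. Moreover,
\begin{equation}\label{Gy}
\Pi G_y(c_\omega+au)=y_\omega+\kappa\Pi u,\qquad u\in2I\subseteq V .
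\end{equation}

\emph{A map of the line.} Fix a smooth function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$ and $\vartheta'>0$ on $(0,1)$. Let $v_i=-1+(2i-1)/b$ for $1\le i\le b$, and let $e=1-\eta/(2b)$. Define
$$
p(t)=v_i+\frac{ab}{1-\eta}(t-v_i)\quad\text{if } |t-v_i|\le\frac{1-\eta}{b},\qquad\qquad p(t)=t\quad\text{if } |t|\ge e .
$$
This leaves $b+1$ intervals, with lengths between $\eta/(2b)$ and $2\eta/b$. On such an interval $[t_-,t_+]$, let $p_-$ and $p_+$ be the affine functions that define $p$ to its left and right, and put
$$
p(t)=p_-(t)+\vartheta\Big(\frac{t-t_-}{t_+-t_-}\Big)\big(p_+(t)-p_-(t)\big).
$$
Here $1/(4b)\le p_+-p_-\le2/b$. Thus $p$ is smooth, $p'\ge ab$, and $|p^{(k)}|\le C_k\eta^{-k}$ for $k\ge1$. If $\eta_0$ is small, we also have
\begin{equation}\label{steep}
p'(t)\ge c/\eta\qquad\text{whenever } |p(t)|\le1-\delta_1 \text{ and } \min_i|p(t)-v_i|\ge2a .
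\end{equation}
To see this, note that such a $t$ lies in one of the intervals $[t_-,t_+]$. The values $p_\pm(t)$ are within $C\eta$ of $\{-1,1\}\cup\bigcup_i[v_i-a,v_i+a]$. Hence the value of $\vartheta$ is bounded away from $0$ and $1$, and $\vartheta'\ge c$ there.

\emph{The map $R$.} Let $P(z)=(p(z_1),\dots,p(z_m))$ and
$$
R(z)=z+\chi(z)\big(P(z)-z\big),\qquad \chi(z)=\prod_{k=1}^m\vartheta\Big(\frac{1-|z_k|}{1-e}\Big).
$$
The coordinates with $|z_k|\ge e$ are fixed by $R$, and they determine $\chi(z)$. On each other coordinate, $R$ acts by the increasing diffeomorphism $t\mapsto(1-\chi)t+\chi p(t)$ of $(-e,e)$. Therefore $R$ is bijective, its derivative is block triangular, and $\det DR\ge(ab)^m$. It equals $P$ on $eI$, equals the identity outside $I$, and preserves the shell $I\setminus eI$. Property (a) follows from the chain rule. Property (b) follows from \eqref{Gy}, because $R(c_\omega+\frac{1-\eta}{b}u)=c_\omega+au$ for $u\in I$.

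\emph{The image of the gap.} A surjective linear map sends a bounded density on a bounded set to a bounded density. Together with \eqref{onto}, this gives the following fact. If $J\subseteq[-1,1]$ and $F$ is either $P$ or the identity, then
\begin{equation}\label{slab}
(\Pi\circ F)_\#\big(\cL|_{\{z\in I:\,z_k\in J\}}\big)\le C\,\cL(J)\,\cL .
\end{equation}
Indeed, for fixed $z_k$ the other $m-1$ coordinates of $F(z)$ have a bounded density, and we integrate over $z_k\in J$. We may assume $1-e\le\delta_1$. We split the gap into three parts.

The first part is the shell $I\setminus eI$. It is preserved by $R$, whose Jacobian is bounded below, and $G_y$ is the identity on it. It is covered by $2m$ slabs of thickness at most $\eta$, so \eqref{slab} bounds its contribution by $C\eta\cL$.

The second part consists of the points $z\in eI$ of the gap for which $|P(z)|_\infty\ge1-\delta_1$, or $P(z)\in c_\omega+2aI$ for some $\omega$. On each of these $b^m+1$ sets, $T$ equals a constant plus either $\Pi P$ or $(\kappa/a)\Pi P$. Every point of the gap has a coordinate in a fixed subset of $[-1,1]$ of length $2\eta$. So \eqref{slab} again gives the bound $C\eta\cL$.

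At every remaining point, $R=P$ and some coordinate satisfies the conditions in \eqref{steep}. There the Jacobian of $G_y\circ R$ is at least $c/\eta$. The image measure of this part under $G_y\circ R$ is thus at most $C\eta\cL|_I$, and applying $\Pi$ proves (c).
\end{proof}

\subsection{Generation up to a small remainder}

Assume \eqref{alpha}, which implies $m>d$. For $H\ge1$, let $\cG(H)$ be the set of curves $\Gamma:[0,1]\to[0,1]^d$ such that
$$
|\Gamma(t)-\Gamma(t')|\le H|t-t'|^{1/d}\quad\text{and}\quad \Gamma_\#\cL(B(x,r))\le Hr^s
$$
for all $t,t',x$ and $r$. Fix $A\ge H/\delta$ so large that
\begin{equation}\label{large A}
A\Pi\big([-\tfrac12,\tfrac12]^{m-1}\times\{0\}\big)\supseteq[-1,1]^d .
\end{equation}

\begin{proposition}\label{cantor}
There are a ball $U\subseteq\bR^d$ and a constant $C_*$, depending only on $m,d,s$ and $H$, with the following property. For every $0<\eta\le\eta_0$ there is a compact set $E$ in the interior of $I$, of measure $\theta:=\nu_m(E)\ge1-2m\eta$, and for every $\Gamma\in\cG(H)$ there is a map $\psi_\Gamma:I\to U$, such that
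\begin{enumerate}[(a)]
\item $\|\psi_\Gamma\|_{\cH^\alpha}\le C(m,d,s,H,\eta,\alpha)$ for all $\alpha<\alpha_*$;
\item $(\psi_\Gamma)_\#(\nu_m|_E)=\theta\,\Gamma_\#\cL$ and $(\psi_\Gamma)_\#(\nu_m|_{I\setminus E})\le C_*\eta\,\cL$;
\item $\Gamma\mapsto\psi_\Gamma$ is continuous for the uniform norms;
\item $D\psi_\Gamma$ vanishes on $E$ and has rank $d$ almost everywhere outside $E$, and $\psi_\Gamma(z)=\Gamma(0)+A\Pi z$ on $\partial I$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j\ge0$, put
$$
N_j=b^{mj},\qquad r_j=A\kappa^j=AN_j^{-1/d},\qquad \eta_j=\frac{\eta\,\kappa^{j(d-s)}}{(j+1)^2},\qquad \ell_j=b^{-j}\prod_{i<j}(1-\eta_i).
$$
Since $\sum_j\eta_j\le2\eta\le1/2$, we have $\ell_j\ge\frac12\kappa^{jd/m}$.

The only cube of generation $0$ is $I$. If $Q=z_Q+\ell_jI$ has generation $j$, its children are the images of the cores with parameter $\eta_j$ under $u\mapsto z_Q+\ell_ju$. Number the cubes of generation $j$ by $0,\dots,N_j-1$, so that the children of cube $n$ have the numbers $b^mn+\omega$. Let $E$ be the set of points that lie in a cube of every generation. Then $\theta=\prod_j(1-\eta_j)^m\ge1-2m\eta$, and $\nu_m(E\cap Q)=\theta/N_j$ for each cube $Q$ of generation $j$.

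To the cube $Q$ with generation $j$ and number $n$, assign the interval $J_Q=[n/N_j,(n+1)/N_j]$ and the point $x_Q=\Gamma(n/N_j)$. Then
\begin{equation}\label{near}
|\Gamma(t)-x_Q|\le H\kappa^j\le\delta r_j,\qquad t\in J_Q .
\end{equation}
We construct smooth maps $\psi_j$ such that, for every cube $Q$ of generation $j$,
\begin{equation}\label{affine}
\psi_j(z_Q+\ell_ju)=x_Q+r_j\Pi u,\qquad u\in I .
\end{equation}
This formula defines $\psi_0$. Given $\psi_j$, let $\psi_{j+1}=\psi_j$ outside the cubes of generation $j$. On such a cube $Q$, with children $Q_\omega$, set
$$
\psi_{j+1}(z_Q+\ell_ju)=x_Q+r_jT_{\eta_j,y}(u),\qquad y_\omega=(x_{Q_\omega}-x_Q)/r_j .
$$
By \eqref{near}, $|y_\omega|\le\delta$. By Lemma \ref{block}, $\psi_{j+1}$ is smooth and satisfies \eqref{affine} for generation $j+1$. Moreover, $|D^k(\psi_{j+1}-\psi_j)|\le C_kr_j(\eta_j\ell_j)^{-k}$. Interpolating between consecutive integers $k$ gives
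$$
\|\psi_{j+1}-\psi_j\|_{\cH^\alpha}\le Cr_j(\eta_j\ell_j)^{-\alpha}\le CA\eta^{-\alpha}(j+1)^{2\alpha}\kappa^{j(1-\alpha/\alpha_*)} .
$$
Hence $\psi_j$ converges in $\cH^\alpha$ for every $\alpha<\alpha_*$ to a map $\psi=\psi_\Gamma$, which proves (a). We also have $|\psi-\psi_j|\le Cr_j$, with $C$ independent of $\eta$ and $\Gamma$. This gives the ball $U$. It also gives (c), because each $\psi_j$ depends continuously on finitely many values of $\Gamma$.

Since $\alpha_*>1$, the derivatives converge uniformly. On $E$ we have $D\psi_j=(r_j/\ell_j)\Pi\to0$. On the gap of a cube of generation $j$, the map $\psi$ equals the submersion $\psi_{j+1}$. On $\partial I$ it equals $\psi_0$. This proves (d).

It remains to prove (b). On each cube $Q$ of generation $j$ we have $|\psi-x_Q|\le Cr_j$. Therefore, in the sense of weak convergence,
$$
\psi_\#(\nu_m|_E)=\lim_{j\to\infty}\frac{\theta}{N_j}\sum_{n=0}^{N_j-1}\delta_{\Gamma(n/N_j)}=\theta\,\Gamma_\#\cL .
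$$
By Lemma \ref{block} and scaling, the gap of $Q$ contributes a density at most $C\eta_jN_j^{-1}r_j^{-d}$, supported within distance $\sqrt m\,r_j$ of $x_Q$. Fix $x\in\bR^d$. If $|x_Q-x|\le\sqrt m\,r_j$, then $\Gamma(J_Q)\subseteq B(x,Cr_j)$ by \eqref{near}. The intervals $J_Q$ have length $1/N_j$ and disjoint interiors, so there are at most $CHN_jr_j^s$ such cubes in generation $j$. The total density at $x$ is thus at most
$$
\sum_{j\ge0}CH\eta_jr_j^{s-d}=CHA^{s-d}\,\eta\sum_{j\ge0}(j+1)^{-2}=:C_*\eta . \qedhere
$$
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{singular}(i)}\label{fixed point}

The maps $\psi_\Gamma$ take values outside the unit cube, so we compose them with a map $g:\bR^d\to\cM$. If $\cM=[0,1]^d$, we use the folding map
\begin{equation}\label{fold}
g(x)=\big(\dist(x_1,2\bZ),\dots,\dist(x_d,2\bZ)\big).
\end{equation}
For a closed manifold we use the following standard fact, which is proved in the appendix.

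\begin{lemma}\label{cover}
For every closed manifold $\cM$ there is a smooth local diffeomorphism $g:\bR^d\to\cM$ with $g((0,1)^d)=\cM$.
\end{lemma}

Let $\lambda$ be Lebesgue measure on $[0,1]^d$. In both cases, compactness gives
\begin{equation}\label{g bounds}
c\vol\le g_\#\lambda\le C\vol,\qquad g_\#(\cL|_U)\le C_U\,g_\#\lambda\quad\text{for every ball } U .
\end{equation}

\emph{Lifting the target.} Let $\mu\in\cP_s(\Lambda)$. By \eqref{g bounds}, there is $c_0=c_0(\cM,\Lambda)>0$ with $\mu\ge2c_0\,g_\#\lambda$. Lift $\mu-2c_0\,g_\#\lambda$ by a Borel right inverse of $g|_{[0,1]^d}$ and add $2c_0\lambda$. This gives a probability measure $\tilde\mu\ge2c_0\lambda$ on $[0,1]^d$ with $g_\#\tilde\mu=\mu$. Since $g$ is Lipschitz on the cube, $\tilde\mu(B(x,r))\le Cr^s$. Consider
$$
\cC=\{\gamma:\ \gamma \text{ is a probability measure and } c_0\lambda\le\gamma\le2\tilde\mu\}.
$$
Identifying $\gamma$ with $d\gamma/d\tilde\mu$, we view $\cC$ as a nonempty, convex, weakly compact subset of $L^2(\tilde\mu)$. Its topology is metrizable, and convergence in it is the same as convergence on every Borel set.

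\emph{From measures to curves.} Let $\mathfrak h:[0,1]\to[0,1]^d$ be a Peano curve that is $(1/d)$-H\"older, sends $\cL$ to $\lambda$, and covers almost every point exactly once \citep{milne}. Its Borel right inverse $\iota(x)=\min\mathfrak h^{-1}(x)$ sends $\lambda$ to $\cL$. For $\gamma\in\cC$ we have $\iota_\#\gamma\ge c_0\cL$ on $[0,1]$, so the quantile function $q_\gamma$ of $\iota_\#\gamma$ is $(1/c_0)$-Lipschitz. The curve $\Gamma_\gamma=\mathfrak h\circ q_\gamma$ satisfies $(\Gamma_\gamma)_\#\cL=\gamma$. It belongs to $\cG(H)$ for some $H$ depending only on $\cM$, $\Lambda$ and $s$.

If $\gamma_n\to\gamma$ in $\cC$, then $\iota_\#\gamma_n\to\iota_\#\gamma$ weakly. The quantile functions then converge almost everywhere, and hence uniformly by equicontinuity. So $\gamma\mapsto\Gamma_\gamma$ is continuous.

\emph{Cancelling the remainder.} Let $\psi_\gamma$ be the map given by Proposition \ref{cantor} for $\Gamma_\gamma$, and let $\beta_\gamma=(\psi_\gamma)_\#(\nu_m|_{I\setminus E})$. Then
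$$
(\psi_\gamma)_\#\nu_m=\theta\gamma+\beta_\gamma,\qquad \beta_\gamma\le C_*\eta\,\cL|_U .
$$
By \eqref{g bounds}, the density $w_\gamma=d(g_\#\beta_\gamma)/d(g_\#\lambda)$ is at most $C_UC_*\eta$. Neither $U$ nor $C_*$ depends on $\eta$. We may therefore fix $\eta$ so small that $C_UC_*\eta\le c_0$ and $\theta\ge1/2$. Define
$$
\Phi(\gamma)=\theta^{-1}\big(\tilde\mu-(w_\gamma\circ g)\,\lambda\big).
$$
The measure $(w_\gamma\circ g)\lambda$ has image $g_\#\beta_\gamma$ under $g$. In particular, it has mass $1-\theta$. It is also at most $c_0\lambda$. Hence $\Phi$ maps $\cC$ into itself.

If $\gamma_n\to\gamma$, then $\psi_{\gamma_n}\to\psi_\gamma$ uniformly, so $g_\#\beta_{\gamma_n}\to g_\#\beta_\gamma$ weakly. As the densities are uniformly bounded, $w_{\gamma_n}\to w_\gamma$ weakly in $L^2(g_\#\lambda)$. Composition with $g$ is a linear isometry into $L^2(\lambda)$, so $\Phi(\gamma_n)\to\Phi(\gamma)$ on every Borel set. Thus $\Phi$ is continuous.

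By the Schauder--Tychonoff theorem, $\Phi(\gamma)=\gamma$ for some $\gamma\in\cC$. For $\phi=g\circ\psi_\gamma$ we obtain
$$
\phi_\#\nu_m=\theta\,g_\#\gamma+g_\#\beta_\gamma=g_\#\tilde\mu=\mu .
$$
The map $g$ is Lipschitz on $U$, and it is smooth when $\cM$ is a closed manifold. The required regularity follows from Proposition \ref{cantor}(a). This proves Theorem \ref{singular}(i), and $s=d$ gives Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{sharp}}

Fix a smooth bi-Lipschitz chart that identifies an open subset of $\cM$ with an open cube $\Omega_0\subseteq\bR^d$. For $\rho\in X_\tau$, let $\hat\rho$ be the Lebesgue density of $\rho\vol$ in this chart. We use the following observation twice.

\begin{itemize}
\item[$(*)$] Suppose that $F\subseteq X_\tau$ has nonempty interior and $Q\subseteq\Omega_0$ is a closed cube. Then there are $u_0\in C(Q)$ and $\delta>0$ such that every $u\in C(Q)$ with $|u-u_0|\le\delta$ equals $\hat\rho|_Q$ for some $\rho\in F$.
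\end{itemize}
To see this, take an interior point $\rho_0$ of $F$ with $\|\rho_0-1\|_\infty<\tau$ and set $u_0=\hat\rho_0|_Q$. A small perturbation on $Q$ extends continuously to $\cM$, and its mass can be cancelled by a fixed bump function supported outside $Q$.

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
Fix integers $m$ and $K$ and a rational $\alpha>m/d$. Let $F$ be the set of $\rho\in X_\tau$ that have a generator on $I^m$ with $\|\phi\|_{\cH^\alpha}\le K$. It is closed by the Arzel\`a--Ascoli theorem. We show that it has empty interior.

Otherwise, apply $(*)$ and divide $Q$ into $n^d$ equal cubes. Let $\xi_1,\dots,\xi_{n^d}$ be rescaled copies, supported in these cubes, of a fixed nonzero smooth bump with values in $[0,1]$. For each sign vector $\epsilon$, choose $\rho_\epsilon\in F$ with $\hat\rho_\epsilon=u_0+\delta\sum_i\epsilon_i\xi_i$ on $Q$. There are $\exp(cn^d)$ sign vectors that pairwise differ in at least a quarter of their entries. Testing against the $C$-Lipschitz function $n^{-1}\sum_i\epsilon_i\xi_i$ shows that the corresponding distributions are $c/n$-separated in $\cW_1$. Their generators are therefore $c/n$-separated in the uniform norm. But a $c/n$-separated subset of a fixed ball of $\cH^\alpha$ on $I^m$ has at most $\exp(Cn^{m/\alpha})$ elements \citep{kolmogorov}. Since $m/\alpha<d$, this is a contradiction for large $n$.
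\end{proof}

Part (i) contains part (ii) for $m<d$. For $m=d$ we need two lemmas. For a Lipschitz map $h=(h_1,\dots,h_n)$ from a cube in $\bR^d$ to $(\bR^d)^n$, put
$$
J(h)=\sum_{i=1}^n\det Dh_i .
$$
We use the weak continuity of Jacobians: if $h^{(k)}\to h$ uniformly with bounded Lipschitz constants, then $J(h^{(k)})\to J(h)$ weak-$*$ in $L^\infty$.

\begin{lemma}\label{sheets}
If $\rho\in X_\tau$ has a Lipschitz generator on $I^d$, then there are a closed cube $Q\subseteq\Omega_0$ with rational vertices, an integer $n$ and a Lipschitz map $h:Q\to(\bR^d)^n$ such that $\hat\rho=J(h)$ almost everywhere on $Q$.
\end{lemma}

\begin{proof}
Let $\phi$ be the generator. We work over the open set $\Omega=\Omega_0\setminus\phi(\partial I^d)$, which has full measure in $\Omega_0$. In the chart, $\phi$ is locally $K$-Lipschitz for some $K$, and
\begin{equation}\label{preimage}
\cL(\phi^{-1}(Y))\le C\cL(Y)\qquad\text{for all Borel sets } Y\subseteq\Omega .
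\end{equation}
Balls of radius $r/K$ around the points of $\phi^{-1}(y)$ are mapped into $B(y,r)$. Letting $r\to0$ in \eqref{preimage} shows that the fibres have bounded cardinality. Call $y$ \emph{regular} if $\phi$ is differentiable with invertible derivative at every point of its fibre. By Rademacher's theorem and the area formula, almost every $y$ is regular. At a regular value, the Brouwer degree is the sum of the signs of the Jacobians.

Choose a regular $y_0$ with the largest possible number $n\ge1$ of preimages. Take small disjoint balls $V_1,\dots,V_n$ around them. On a small ball $\Omega'$ around $y_0$, the degree $\deg(\phi,V_i,\cdot)$ is a constant $\epsilon_i\in\{-1,1\}$. Thus every $y\in\Omega'$ has a preimage in each $V_i$. By the maximality of $n$, a regular $y\in\Omega'$ has exactly one preimage in each $V_i$ and no others, and the Jacobian at the preimage in $V_i$ has sign $\epsilon_i$.

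We claim that $\phi$ is injective on $U_i=V_i\cap\phi^{-1}(\Omega')$. Suppose that two points of $U_i$ have the same image $y$. Surround them by disjoint closed balls $V,V'\subseteq U_i$ whose boundaries avoid the finite set $\phi^{-1}(y)$. Let $\Omega''\subseteq\Omega'$ be a ball around $y$ that avoids $\phi(\partial V\cup\partial V')$. The set $V\cap\phi^{-1}(\Omega'')$ has positive measure, so by \eqref{preimage} its image contains a regular value. This value has exactly one preimage in $V$. Hence $\deg(\phi,V,\cdot)\ne0$ on $\Omega''$, and $\phi(V)\supseteq\Omega''$. The same holds for $V'$. Regular values in $\Omega''$ then have two preimages in $V_i$, a contradiction.

By invariance of domain, the inverse $h_i:\Omega'\to U_i$ is continuous. Let $Q\subseteq\Omega'$ be a closed rational cube, and let $y,y'\in Q$ with $r=|y-y'|$ small. The $(r/K)$-neighbourhood of the curve $h_i([y,y'])$ has volume at least $c|h_i(y)-h_i(y')|r^{d-1}$, and $\phi$ maps it into $B(y,2r)$. So \eqref{preimage} shows that $h_i$ is Lipschitz on $Q$. By a change of variables, $\hat\rho=2^{-d}\sum_i\epsilon_i\det Dh_i$ almost everywhere on $Q$. Composing each $h_i$ with a linear map absorbs the factor $2^{-d}\epsilon_i$.
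\end{proof}

\begin{lemma}\label{checkerboard}
Let $d\ge2$, let $Q\subseteq\bR^d$ be a closed cube, and let $u_0\in C(Q)$, $\delta>0$, $L>0$ and $n\ge1$. Then some $u\in C(Q)$ with $|u-u_0|\le\delta$ is not of the form $J(h)$ for any $L$-Lipschitz map $h:Q\to(\bR^d)^n$.
\end{lemma}

\begin{proof}
Suppose otherwise, and rescale so that $Q=[0,1]^d$. By a \emph{solution} for $u$ we mean an $L$-Lipschitz map with $J(h)=u$ and $h(0)=0$. By compactness and weak continuity, every $u$ in
$$
\cB=\{u\in L^\infty(Q):|u-u_0|\le\delta\}
$$
has a nonempty compact set of solutions. Let $S(u)$ be the minimum of $\|\partial_1h\|_\infty$ over this set, using the Euclidean norm on $(\bR^d)^n$. Let $S=\sup_{u\in\cB}S(u)\le L$. Fix $\epsilon>0$ and choose $u_*\in\cB$ with $S(u_*)>S-\epsilon$.

The segments of level $q$ are $[x,x+2^{-q}e_1]$, where $x\in2^{-q}\bZ^d\cap[0,1)^d$. The \emph{stretch} of $h$ on such a segment is $2^q|h(x+2^{-q}e_1)-h(x)|$. The largest stretch at level $q$ is continuous in $h$, and it increases to $\|\partial_1h\|_\infty$ as $q\to\infty$. By compactness, there is a level $q$ at which every solution for $u_*$ has a stretch greater than $S-\epsilon$.

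For $k\ge2$, attach to each segment of this level the tube $x+2^{-q}([0,1]\times[0,1/k]^{d-1})$, which is a row of $k$ cubes. Let $u_k\in\cB$ be alternately $u_0+\delta$ and $u_0-\delta$ on the cubes of each row, and $u_*$ outside the tubes. The tubes have total volume $k^{1-d}$, so $u_k\to u_*$ in $L^1$. Choose solutions $h^{(k)}$ for $u_k$ with $\|\partial_1h^{(k)}\|_\infty\le S$. All their limit points are solutions for $u_*$. Hence, for large $k$, the map $h^{(k)}$ has a stretch greater than $S-\epsilon$ on some segment of level $q$.

Rescale the corresponding tube to $[0,k]\times[0,1]^{d-1}$ and rescale the values of $h^{(k)}$ by the same factor. Call the resulting map $\tilde h$, and let $v$ be the mean of $\partial_1\tilde h$ over the tube. Comparing the lines of the tube with the stretched edge gives $S\ge|v|\ge S-\epsilon-2L\sqrt d/k$. The mean of $|\partial_1\tilde h-v|^2$ is therefore at most $S^2-|v|^2\le C(\epsilon+1/k)$. So there are adjacent unit cubes $Q'$ and $Q'+e_1$ in the tube with
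$$
\int_{Q'}|\tilde h(x+e_1)-\tilde h(x)-v|^2\,dx\le C(\epsilon+1/k).
$$
On the other hand, $u_0$ is uniformly continuous, so for large $k$ the integrals of $J(\tilde h)$ over these two cubes differ by at least $\delta$.

Let $\epsilon\to0$ and $k\to\infty$. After translations, a subsequence converges to a Lipschitz map on two adjacent cubes for which $h(x+e_1)-h(x)$ is constant. Its two Jacobian integrals are equal. By weak continuity they differ by at least $\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
For each rational cube $Q\subseteq\Omega_0$ and integers $n,L$, consider the set of $\rho\in X_\tau$ such that $\hat\rho=J(h)$ on $Q$ for some $L$-Lipschitz $h:Q\to(\bR^d)^n$. It is closed by weak continuity. It has empty interior by $(*)$ and Lemma \ref{checkerboard}. By Lemma \ref{sheets}, these countably many sets contain every $\rho$ that has a Lipschitz generator on $I^d$.
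\end{proof}

\subsection{Proof of Theorem \ref{relu}}

The last assertion follows from Theorem \ref{sharp}(ii). A subsequence with bounded Lipschitz constants would be uniformly bounded by tightness, and it would have a Lipschitz generator of $\mu$ as a limit point.

For the other assertions, let $m=d+1$, and let $\phi=g\circ\psi$ be the generator from Section \ref{fixed point}, with $\psi=\psi_\gamma$. For $h=1/n$, let $\mathcal I_h$ be piecewise linear interpolation on the standard (Kuhn) triangulation of the grid $h\bZ^m\cap I$. Explicitly,
\begin{equation}\label{interpolant}
\mathcal I_hF(z)=n\sum_{x\in h\bZ^m\cap I}F(x)\,\sigma\Big(h-\max_k\sigma(z_k-x_k)-\max_k\sigma(x_k-z_k)\Big).
\end{equation}
The partial derivatives of $\mathcal I_hF$ are difference quotients of $F$ along grid edges. Hence $\Lip(\mathcal I_hF)\le\sqrt m\Lip(F)$. Also, $\|F-\mathcal I_hF\|_\infty\le Ch^\alpha\|F\|_{\cH^\alpha}$ for $1<\alpha\le2$.

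\begin{proof}[Proof of (i)]
Use $\mathcal I_h\phi$ if $\cM$ is a closed manifold, and $g\circ\mathcal I_h\psi$ if it is the cube. In the second case, the map \eqref{fold} agrees on $U$ with a fixed ReLU network. Each term of the sum in \eqref{interpolant} is computed by a network of bounded size with bounded parameters. The factor $n$ is obtained by adding $n$ copies of $\sigma(t)-\sigma(-t)$. The whole network thus has bounded depth, bounded parameters and at most $Cn^{d+1}$ nonzero parameters. Its uniform distance from $\phi$ is at most $C_\alpha n^{-\alpha}$ for every $\alpha<(d+1)/d$, and this distance bounds every $\cW_p$. It remains to take $n$ comparable to $N^{1/(d+1)}$. Small values of $N$ are covered by the zero network.
\end{proof}

\begin{proof}[Proof of (ii)]
We use an elementary fact. If $F$ is a $C^1$ submersion near a cube $Q$, and $F_n-F\to0$ uniformly with $\Lip(F_n-F)\to0$, then $(F_n)_\#(\cL|_Q)\to F_\#(\cL|_Q)$ in total variation. To prove it, subdivide $Q$ so that on each piece $F$ is a bi-Lipschitz function of some $d$ coordinates. With the other coordinates fixed, the change of variables formula shows that the densities converge almost everywhere in the interior of the limiting image. Scheff\'e's lemma then gives the claim.

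Fix $\epsilon>0$. Choose a Lipschitz function $\xi:I\to[0,1]$ that equals one near $E$ and has compact support $E'$ in the interior of $I$, with $\nu_m(E'\setminus E)<\epsilon$. Define
$$
Z_h(z)=h\,g(z_1/h,\dots,z_d/h),\qquad \psi^h=\mathcal I_h(\psi+\xi Z_h).
$$
For small $h$, the maps $\psi^h$ are $K$-Lipschitz with $K=\sqrt m(\Lip(\psi)+2)$, and $g\circ\psi^h$ is a ReLU network on $I$.

Outside $E'$, the map $\psi$ is a submersion almost everywhere and $\psi^h\to\psi$ locally in the Lipschitz norm. So the image measures of $\nu_m|_{I\setminus E'}$ converge in total variation.

Let $E_h$ be the union of the grid cubes that meet $E$. Then $\nu_m(E_h\setminus E)\to0$. On each of these cubes, $\xi=1$, and $Z_h$ is an affine map that sends the uniform distribution to the uniform distribution $\pi_h$ on $[0,h]^d$. Moreover, $D\psi=o(1)$ uniformly on $E_h$. We apply the elementary fact after rescaling each cube to unit size. It shows that $\psi^h_\#(\nu_m|_{E_h})$ differs by $o(1)$ in total variation from the convolution $\psi_\#(\nu_m|_{E_h})*\pi_h$. Since $\mu$ has a density, so does $\psi_\#(\nu_m|_E)=\theta\gamma$. Hence this convolution converges to $\theta\gamma$ in total variation.

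Letting first $h\to0$ and then $\epsilon\to0$, we obtain $K$-Lipschitz networks $\phi_n$ for which $\mu_n=(\phi_n)_\#\nu_m$ converges to $\mu$ in total variation.

We also need a lower bound on $\mu_n$. Consider a $d$-dimensional slice $\{z\in I:z_m=t\}$ with $|t|\le1/2$. On its relative boundary, $\psi^h$ equals $\Gamma_\gamma(0)+A\Pi z$. This affine map is injective on the slice by \eqref{onto}. Its image contains $[0,1]^d$ by \eqref{large A} and $\Pi\one=0$. By degree theory, $\psi^h$ also maps the slice onto a set containing $[0,1]^d$. Since $\psi^h$ is $K$-Lipschitz, the preimage in the slice of a Borel set $Y\subseteq[0,1]^d$ has measure at least $K^{-d}\cL(Y)$. Integrating over $t$ gives $\mu_n\ge c\lambda$. Thus $d\mu/d\mu_n\le C_0$, uniformly in $n$.

If $f(0)<\infty$, convexity gives $f(t)\le C_f|t-1|$ on $[0,C_0]$. Therefore
$$
0\le D_f(\mu\|\mu_n)\le C_f\int\Big|\frac{d\mu}{d\mu_n}-1\Big|\,d\mu_n\to0 . \qedhere
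$$
\end{proof}

\section{Conclusion}

For densities bounded above and below in dimension $d\ge2$, Lipschitz generation requires $d+1$ latent variables in general, and $d+1$ always suffice. On closed manifolds, the critical smoothness with $m>d$ variables is $m/d$. Hence the assumption that a target has a smooth generator does not imply any continuity of its density, unless the latent dimension is restricted too. For ReLU networks, the additional input removes the divergence of the weights and of the Lipschitz constant.

Three questions remain open. We do not decide whether the endpoint $\alpha=m/d$ is attained when $m>d\ge2$. For $s<d$, Theorem \ref{singular} leaves the range $s\le m(s-d+1)\le d$ undecided. Finally, our constants depend on the dimension, and we do not know whether a larger source can make the Lipschitz constant independent of $d$.

\appendix

\section{Remaining proofs}

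\subsection{Proof of Lemma \ref{cover}}

If $d=1$, then $\cM$ is a circle and we use a covering map. Let $d\ge2$, and let $B$ be the open unit ball of $\bR^{d-1}$. A solid torus inside a chart gives an immersion $\varphi:\bR\times\bar B\to\cM$ that is periodic in the first variable. Let $O=\varphi(\bR\times B)$, which is open.

The diffeomorphisms isotopic to the identity act transitively on $\cM$. By compactness, finitely many of them carry $O$ to an open cover of $\cM$. Join them by a smooth family $(F_t)_{t\in\bR}$ that is constant for large $|t|$ and equals each of them on some interval of positive length. Set
$$
g(t,x)=F_{\epsilon t}(\varphi(t,x)).
$$
Its derivative differs by $O(\epsilon)$ from $DF_{\epsilon t}\circ D\varphi$, which is uniformly invertible. So $g$ is a local diffeomorphism for small $\epsilon$. It is also onto, because each interval of constancy then contains a full period of $\varphi$. Identify $\bR\times B$ with $\bR^d$. By compactness, some bounded open cube is already mapped onto $\cM$, and we rescale this cube to $(0,1)^d$. \qed

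\subsection{Proof of Theorem \ref{singular}(ii)}

Choose points $x_j\in\cM$ and radii $r_j=c\,4^{-j}$ such that the balls $B(x_j,3r_j)$ are disjoint. Let $B_j=B(x_j,r_j)\cap\cM$ and
$$
\mu=\frac12\vol+c_1\sum_{j\ge1}r_j^s\,\frac{\vol|_{B_j}}{\vol(B_j)},
$$
where $c_1$ normalizes the mass. For $r\le1$,
$$
\mu(B(x,r))\le Cr^d+C\sum_{r_j\le r}r_j^s+Cr^d\sum_{r_j>r}r_j^{s-d}\le Cr^s,
$$
so $\mu\in\cP_s(\Lambda)$ for some $\Lambda$.

Let $\phi$ be a $K$-Lipschitz generator on $I^m$. The set $Y_j=\phi^{-1}(B_j)$ has measure at least $c_1r_j^s$. Its $(r_j/K)$-neighbourhood $Y_j'$ in $I^m$ is mapped into $B(x_j,2r_j)$. Hence $\nu_m(Y_j'\setminus Y_j)\le Cr_j^d$, and $\nu_m(Y_j')\le1/2$ for large $j$. The relative isoperimetric inequality in the cube gives
$$
Cr_j^d\ge\nu_m(Y_j'\setminus Y_j)\ge c\,\frac{r_j}{K}\,\nu_m(Y_j)^{1-1/m}\ge\frac cK\,r_j^{1+s(1-1/m)} .
$$
Letting $j\to\infty$, we get $1+s(1-1/m)\ge d$, that is, $m(s-d+1)\ge s$. \qed

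\end{document}
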